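# The Best Possible Convergence Radius for a Parametric Family of Two-Step Methods under Lipschitz Conditions, with Applications to Residual-Dependent Weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** Argyros, Shakhno and Shakhov proved a local convergence theorem for two-step methods whose operator weights satisfy $\|I-p_n\|\le p$ and $\|q_n\|\le q$. Under their generalized continuity conditions, we obtain a radius that is never smaller than theirs and can be larger by an arbitrary factor. Under center-Lipschitz and Lipschitz conditions with any constants $0<L_0\le L$, it is the exact convergence radius over the class of Banach spaces, for all $p\in[0,1)$ and $q\ge0$. For general moduli satisfying a natural normalization, it is optimal up to a factor of two in $q$. We also prove convergence, without assuming bounds on the weights along the iterates, when the weights depend on a ratio of residual norms. For the three such methods tested by those authors, the worst-case radius in the Lipschitz case is asymptotic to an explicit constant divided by the condition number of the derivative, as this number grows. Their order for general smooth systems is three, not four.

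**Keywords:** two-step methods; Banach space; local convergence; optimal radius; generalized continuity; condition number

**MSC:** 65J15; 65H10; 47J25; 49M15

## 1. Introduction

Many problems of applied analysis lead to an equation
$$F(x)=0,$$
where $X,Y$ are real Banach spaces, $D\subset X$ is open and convex, and $F:D\to Y$ is continuously Fréchet differentiable. A solution $x^*$ usually has to be found by iteration, so one needs to know how close to $x^*$ the iteration must start.

For Newton's method under a Lipschitz condition, the best possible radius is $2/(3L)$ [4,5]. Wang [6] and Ferreira [7] found optimal radii under more general conditions. Argyros [8] used a center-Lipschitz constant $L_0$ to obtain the radius $2/(2L_0+L)$. Sufficient conditions for various two-step methods appear in [9–11].

This paper concerns the family
$$
\begin{aligned}
y_n&=x_n-F'(x_n)^{-1}F(x_n),\\
x_{n+1}&=x_n-p_nF'(x_n)^{-1}F(x_n)-q_nF'(x_n)^{-1}F(y_n),
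\end{aligned}\tag{1}
$$
where $p_n,q_n\in\mathcal L(X,X)$. Its members of most practical interest have scalar weights
$$p_n=P(b_n),\qquad q_n=Q(b_n),\qquad b_n=\frac{\|F(y_n)\|^2}{\|F(x_n)\|^2},\tag{2}$$
and stop if $F(x_n)=0$. Cordero et al. [2] take $P(b)=1+2b/(1+\lambda b)$ and $Q(b)=1/(1+\lambda b)$. Singh and Sharma [3] take $P=Q=\Psi$, with $\Psi(0)=1$ and $\Psi'(0)=2$. The three members tested in [1] have $P=Q=\Psi$, where
$$\Psi_{LW}(b)=1+2b,\qquad \Psi_{RW}(b)=\frac{1+1.5b}{1-0.5b},\qquad \Psi_{CM}(b)=\frac1{1-2b}.\tag{3}$$

The closest earlier result is the local theorem of Argyros, Shakhno and Shakhov [1, Theorem 1]. It provides a radius $s$ for (1) when $\|I-p_n\|\le p$ and $\|q_n\|\le q$, but it does not decide whether $s$ can be enlarged. Moreover, for the weights (2), its hypothesis concerns iterates that are not yet known. The experiments in [1] use the limiting values $p=0$, $q=1$, which give $s\approx0.414/L$ when $L_0=L$.

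This substitution is not valid in general. On the Euclidean plane, let
$$F(u)=\big(u_1,\ 4u_2-2u_1|u_1|\big),\qquad x_0=(\sqrt2/4,\ 1/16).$$
Relative to $F'(0)$, we have $L_0=L=1$, and $\|x_0\|<0.36$. Nevertheless, LW gives $b_0=1/2$, $x_1=-x_0$ and $x_2=x_0$.

We address both issues. We replace $s$ by a radius $\rho\ge s$, and show that $\rho$ is exact over the class of Banach spaces in the Lipschitz case. Optimality for Newton's method is classically shown by a two-cycle of an odd scalar function [5–7]. We borrow that device for general moduli, but it gives only a two-sided estimate here. Exactness comes from a five-cycle in a ten-dimensional $\ell^1$ space.

For the weights (2), we derive a radius from the moduli and a condition number alone, and show that it is asymptotically exact for (3) under Lipschitz or Hölder conditions. The methods of [2,3] were reported to have order four, which is the upper bound for their number of evaluations [13]. We show that they have order three on a quadratic system.

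Section 2 contains the local analysis, and Section 3 its optimality. Section 4 treats the weights (2). Numerical values and conclusions follow in Sections 5 and 6.

## 2. Local Convergence Analysis

Write $T=[0,+\infty)$, and let $U(x,r)$ be the open ball with center $x$ and radius $r$. We begin with the conditions on the scalar functions.

**(H₁)** The functions $g_0,g:T\to T$ are continuous and nondecreasing, and $g_0(0)<1$.

Put $s_0=\sup\{t:g_0(t)<1\}$ and $T_0=[0,s_0)$. For $t\in T$ and $\sigma\in\mathbb R$, define
$$\omega(t,\sigma)=\min\{g(|t-\sigma|),\ g_0(t)+g_0(|\sigma|)\}.$$
For $t\in T_0$, define
$$h_1(t)=\frac{\int_0^1\omega(t,\theta t)\,d\theta}{1-g_0(t)},\qquad
h_2(t)=h_1(t)\,\frac{\int_0^1\omega(t,-\theta t h_1(t))\,d\theta}{1-g_0(t)}.$$
Both functions are continuous and nondecreasing. When $t$ is fixed, we abbreviate $m=g_0(t)$, $a=th_1(t)$ and $c=th_2(t)$, so that
$$(1-m)a=\int_0^t\omega(t,\sigma)\,d\sigma,\qquad (1-m)c=\int_0^a\omega(t,-\sigma)\,d\sigma.\tag{4}$$

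**(H₂)** The constants $p,q\ge0$ are such that the function
$$h=h_1+p(1+h_1)+q(h_1+h_2)$$
satisfies $h(0)<1$. If $g(0)=0$, this just means $p<1$.

The new radius is
$$\rho=\rho(p,q)=\sup\{t\in T_0:h(t)<1\}.\tag{5}$$
The remaining conditions tie these functions to (1). They are those of [1], required only on a ball.

**(H₃)** There are a solution $x^*$, an invertible $A\in\mathcal L(X,Y)$ and a ball $U(x^*,r)\subset D$ on which
$$\|A^{-1}(F'(u)-A)\|\le g_0(\|u-x^*\|).$$

**(H₄)** $\|A^{-1}(F'(u)-F'(v))\|\le g(\|u-v\|)$ for all $u,v\in U(x^*,r)$.

**(H₅)** $\|I-p_n\|\le p$ and $\|q_n\|\le q$ for all $n$.

**Remark 1.** In [1], $g$ is specified only on $T_0$. In that case, omit the first entry of the minimum in $\omega$ wherever it is undefined. The proofs in this section are unchanged.

The next lemma follows the standard estimates for Newton steps with a frozen derivative [12], but uses the better of (H₃) and (H₄) at each point of integration.

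**Lemma 1.** *Suppose that (H₁), (H₃) and (H₄) hold. Let $t=\|x-x^*\|<\min\{r,s_0\}$ and $h_1(t)\le1$. Then $y=x-F'(x)^{-1}F(x)$ and $z=y-F'(x)^{-1}F(y)$ are well defined, and*
$$\|y-x^*\|\le a,\qquad \|z-x^*\|\le c,\tag{6}$$
$$\|A^{-1}F(y)\|\le(1-m)(a+c),\qquad \|A^{-1}F(x)\|\ge t\Big(1-\int_0^1g_0(\theta t)\,d\theta\Big).\tag{7}$$

**Proof.** Translate so that $x^*=0$, and put $G=A^{-1}F$, $J=G'(x)$. Since $\|J-I\|\le m<1$, the Banach lemma gives $\|J^{-1}\|\le1/(1-m)$. We have
$$Jy=Jx-G(x)=\int_0^1(J-G'(\theta x))x\,d\theta,$$
and $\|J-G'(\theta x)\|\le\omega(t,\theta t)$ by (H₃) and (H₄). Hence $\|Jy\|\le(1-m)a$ and $\|y\|\le a\le t$. In particular, $y\in U(0,r)$. Similarly,
$$Jz=Jy-G(y)=\int_0^1(J-G'(\theta y))y\,d\theta.$$
As $\|x-\theta y\|\le t+\theta\|y\|$, we have $\|J-G'(\theta y)\|\le\omega(t,-\theta\|y\|)$. Therefore
$$\|Jz\|\le\int_0^{\|y\|}\omega(t,-\sigma)\,d\sigma\le(1-m)c,$$
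which completes (6). The estimates (7) follow from $G(y)=Jy-Jz$ and $G(x)=x+\int_0^1(G'(\theta x)-I)x\,d\theta$. □

We can now prove the local convergence theorem.

**Theorem 1.** *Suppose that (H₁)–(H₅) hold and $x_0\in U(x^*,\min\{r,\rho\})$. Then (1) is well defined and converges to $x^*$. With $t_n=\|x_n-x^*\|$,*
$$\|y_n-x^*\|\le h_1(t_n)t_n,\qquad t_{n+1}\le h(t_n)t_n\le h(t_0)^{n+1}t_0.\tag{8}$$

**Proof.** Assume that $t_n\le t_0$, which is true for $n=0$. Then $h_1(t_n)\le h(t_n)\le h(t_0)<1$, so Lemma 1 applies at $x=x_n$. The second substep of (1) reads
$$x_{n+1}=y+(I-p_n)(x-y)-q_n(y-z).\tag{9}$$
By (6) and (H₅),
$$t_{n+1}\le a+p(t_n+a)+q(a+c)=h(t_n)t_n\le h(t_0)t_n.$$
This completes the induction and proves (8). Since $h(t_0)<1$, we get $t_n\to0$. □

The radius $s$ of [1] is the right endpoint of the interval on which $\bar h<1$, where $\bar h_1(t)=\int_0^1g((1-\theta)t)\,d\theta/(1-g_0(t))$ and
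$$\bar h(t)=\bar h_1(t)+\frac{p\big(1+\int_0^1g_0(\theta t)\,d\theta\big)+q\,\bar h_1(t)\big(1+\int_0^1g_0(\theta t\bar h_1(t))\,d\theta\big)}{1-g_0(t)}.$$
By the *Lipschitz case* we mean $g_0(t)=L_0t$ and $g(t)=Lt$, with $0<L_0\le L$.

**Proposition 1.** *Under (H₁) and (H₂), $h\le\bar h$, and hence $\rho\ge s$. In the Lipschitz case, $\rho$ is the unique root in $(0,1/L_0)$ of*
$$(1-p)t=(1+p)a+q\,\frac{a+L_0a^2/2}{1-L_0t},\tag{10}$$
*where*
$$a=\frac{Kt^2}{2(1-L_0t)},\qquad K=\frac{L_0(3L-L_0)}{L+L_0}.$$
*In this case, $\rho>s$ whenever $p>0$ or $L_0<L$. Moreover, $\rho/s\to\infty$ as $L\to\infty$ with $L_0,p,q$ fixed.*

**Proof.** The first entry in $\omega$ gives $h_1\le\bar h_1$. The second gives
$$(1-m)(1+h_1)\le1+\int_0^1g_0(\theta t)\,d\theta,\qquad (1-m)(h_1+h_2)\le h_1\Big(1+\int_0^1g_0(\theta a)\,d\theta\Big).\tag{11}$$
Thus $h\le\bar h$.

In the Lipschitz case, the two entries of $\omega(t,\sigma)$ on $[0,t]$ cross at $\sigma=t(L-L_0)/(L+L_0)$, and integration gives $\int_0^t\omega(t,\sigma)\,d\sigma=Kt^2/2$. Also, $\omega(t,-\sigma)=L_0(t+\sigma)$ for $\sigma\ge0$. Hence
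$$a+c=\frac{a+L_0a^2/2}{1-m}.\tag{12}$$
The function $h$ increases strictly from $p$ to $\infty$, and $h(t)=1$ is equation (10).

If $L_0<L$, then $L-K=(L-L_0)^2/(L+L_0)>0$, so $h_1<\bar h_1$ for $t>0$. Since $K<3L_0$, the first inequality in (11) is strict for $t>0$, which settles the case $p>0$. Finally, $s\le2/(2L_0+L)$, whereas $K<3L_0$ bounds $\rho$ below independently of $L$. □

## 3. Optimality Analysis

Fix $g_0,g,p,q$ satisfying (H₁) and (H₂). The *exact radius* $\rho^*(p,q)$ is the supremum of those $r$ for which (H₃)–(H₅) imply, in all Banach spaces, that (1) converges to $x^*$ from every point of $U(x^*,r)$. Theorem 1 shows that $\rho^*\ge\rho$.

Call the pair $(g_0,g)$ *regular* if $g(0)=0$, $g$ is subadditive, and $|g_0(t)-g_0(\sigma)|\le g(|t-\sigma|)$ on $T$. The pairs $(L_0t^\gamma,Lt^\gamma)$ with $0<L_0\le L$ and $0<\gamma\le1$ are regular.

**Remark 2.** When $g(0)=0$, regularity is only a normalization. Put
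$$\hat g(t)=\inf\Big\{\sum_{i=1}^N g(t_i):N\ge1,\ t_i\ge0,\ \sum_{i=1}^N t_i=t\Big\},\qquad \hat g_0(t)=\min_{0\le\sigma\le t}\{g_0(\sigma)+\hat g(t-\sigma)\}.$$
These functions form a regular pair below $(g_0,g)$. Subdividing segments shows that the conditions (H₃) and (H₄), taken together, are equivalent for the two pairs.

For a regular pair, a finite $\rho$ satisfies $\rho<s_0$ and $h(\rho)=1$. Indeed, if $s_0<\infty$, then $g(s_0)\ge1-g_0(0)>0$, so $h_1(t)\to\infty$ as $t\to s_0$.

**Lemma 2.** *Let $(g_0,g)$ be regular, let $t>0$, and put $k(\sigma)=\omega(t,\sigma)-g_0(t)$. Then, for all real $\sigma,\sigma'$,*
$$k(t)=-g_0(t),\qquad |k(\sigma)|\le g_0(|\sigma|),\qquad |k(\sigma)-k(\sigma')|\le g(|\sigma-\sigma'|).$$
*The function $\sigma\mapsto k(|\sigma|)$ has the same properties.*

**Proof.** We have $k(\sigma)=\min\{g(|t-\sigma|)-g_0(t),\,g_0(|\sigma|)\}$, which gives the value at $t$ and the bound $k(\sigma)\le g_0(|\sigma|)$. The lower bound follows from $g(|t-\sigma|)\ge g(|t-|\sigma||)\ge g_0(t)-g_0(|\sigma|)$. Both entries of the minimum have modulus of continuity $g$, and hence so does $k$. Composition with $|\cdot|$ preserves all three properties. □

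**Theorem 2.** *Suppose that (H₁) and (H₂) hold and $(g_0,g)$ is regular. Let $X\ne\{0\}$ be any real Banach space.*

*(a) For each $t\in(0,s_0)$, there are an operator $F:X\to X$ satisfying (H₃) and (H₄) on all of $X$, scalar weights satisfying (H₅), and a point $x_0$ with $\|x_0-x^*\|=t$, such that*
$$\|y_0-x^*\|=h_1(t)t,\qquad \|x_1-x^*\|=h(t)t.$$
*Thus $\rho$ is the largest radius within which a nonzero error is guaranteed to decrease strictly.*

*(b) If $\rho(p,q/2)$ is finite, there are such an operator and such weights for which (1) has a two-cycle at distance $\rho(p,q/2)$ from $x^*$. Consequently,*
$$\rho(p,q)\le\rho^*(p,q)\le\rho(p,q/2).$$

**Proof.** Choose $e\in X$ and $\ell\in X^*$ with $\|e\|=\|\ell\|=\ell(e)=1$.

(a) Let $F(u)=u+\big(\int_0^{\ell(u)}k(\sigma)\,d\sigma\big)e$. By Lemma 2, (H₃) and (H₄) hold on $X$ with $x^*=0$ and $A=I$. On the line $\mathbb Re$, the operator acts as the scalar function
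$$f(u)=(1-m)u+\int_0^u\omega(t,\sigma)\,d\sigma.$$
By (4),
$$f'(t)=1-m,\qquad f(t)=(1-m)(t+a),\qquad f(-a)=-(1-m)(a+c).$$
Take $x_0=te$, $p_n=1+p$ and $q_n=-q$. Then $y_0=-ae$ and
$$x_1=-[a+p(t+a)+q(a+c)]e=-h(t)te.$$

(b) Let $t=\rho(p,q/2)$, so that
$$t=a+p(t+a)+\tfrac q2(a+c).\tag{13}$$
Since $p<1$, and since $a=0$ would force $c=0$, we have $0<a\le t$. Define $\tilde c$ by $(1-m)\tilde c=\int_0^a\omega(t,\sigma)\,d\sigma$. Then $\tilde c\le a$ by (4).

For $0\le\sigma\le a$, we have $g(t+\sigma)\le g(t-\sigma)+2g(\sigma)$ and $\omega(t,-\sigma)\le2m$. Since $t-(a-\sigma)\ge\sigma$, it follows that
$$\omega(t,-\sigma)-\omega(t,\sigma)\le2\min\{g(\sigma),m\}\le2\omega(t,a-\sigma).$$
Integration gives $c\le3\tilde c$, and so $a+c\le2(a+\tilde c)$. Therefore
$$\tilde q:=\frac q2\cdot\frac{a+c}{a+\tilde c}\le q.$$

Define $F$ as in (a), with $k(|\sigma|)$ in place of $k(\sigma)$. Now $f$ is odd, the values $f(t)$ and $f'(t)$ are unchanged, and $f(-a)=-(1-m)(a+\tilde c)$. For $x_0=te$, $p_n=1+p$ and $q_n=-\tilde q$, equation (13) gives $x_1=-x_0$. By oddness, $x_2=x_0$. □

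The loss in (b) arises because one half-line has two roles. It must make $F(y_n)$ large, and it must also make the next Newton error large. In the Lipschitz case, additional coordinates allow both at every step.

**Theorem 3.** *In the Lipschitz case, $\rho^*(p,q)=\rho(p,q)$ for all $0<L_0\le L$, $0\le p<1$ and $q\ge0$. More precisely, on $\mathbb R^{10}$ with the $\ell^1$ norm, there are an operator satisfying (H₃) and (H₄) everywhere, with $A=F'(x^*)=I$, and operator weights satisfying (H₅), for which an orbit of (1) has $\|x_n-x^*\|=\rho$ for all $n$.*

**Proof.** Put $t=\rho$, so that $m=L_0t$ and
$$t=a+p(t+a)+q(a+c),\qquad 0<a\le t.\tag{14}$$

*Step 1: the operator.* Denote the unit vectors by $e_j,e_j'$, with $j$ taken modulo 5. Let $X_j$ be the span of $e_j,e_j'$, and let $X_j^+$ be the cone of their nonnegative combinations. For $u=\sum_j(u_je_j+u_j'e_j')$, put
$$\xi_j(u)=u_j+u_j',\qquad \eta_j(u)=u_j-u_j'.$$
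With $k$ from Lemma 2, define on $[0,t]$
$$\alpha(\sigma)=\tfrac12(L_0\sigma-k(\sigma)),\qquad \beta(\sigma)=\tfrac12(L_0\sigma+k(\sigma)).$$
Both values lie in $[0,L_0\sigma]$. Extend $\alpha,\beta$ continuously by constants outside $[0,t]$, and put $v_j(\sigma)=\alpha(\sigma)e_j-\beta(\sigma)e_j'$. Then $v_j(0)=0$ and $v_j(t)=me_j$. Lemma 2 and the identity $|\mu|+|\nu|=\max\{|\mu+\nu|,|\mu-\nu|\}$ give
$$\|v_j(\sigma)\|\le L_0|\sigma|,\qquad \|v_j(\sigma)-v_j(\sigma')\|\le L|\sigma-\sigma'|.\tag{15}$$
Define
$$F(u)=u+\sum_j\Big[\int_0^{\xi_j(u)}v_{j+1}(\sigma)\,d\sigma-L_0\,\xi_j(u)\big(\xi_{j+1}(u)+\eta_{j+2}(u)\big)e_{j+1}\Big].$$
This operator is continuously differentiable, with $F(0)=0$ and $F'(0)=I$.

*Step 2: the conditions.* For $w\in\{e_j,e_j'\}$,
$$
\begin{aligned}
(F'(u)-I)w=v_{j+1}(\xi_j(u))-L_0\big[&(\xi_{j+1}(u)+\eta_{j+2}(u))e_{j+1}\\
&+\xi_{j-1}(u)e_j+\eta_j(w)\xi_{j-2}(u)e_{j-1}\big].
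\end{aligned}\tag{16}
$$
The indices $j-2,\dots,j+2$ are distinct modulo 5, so each block of $u$ occurs exactly once. The $\ell^1$ operator norm is the largest norm of a column. Hence (15) and $L_0\le L$ yield
$$\|F'(u)-I\|\le L_0\|u\|,\qquad \|F'(u)-F'(\tilde u)\|\le L\|u-\tilde u\|.$$

*Step 3: the first substep.* Let $x\in X_j^+$ with $\|x\|=t$, and put $J=F'(x)$, which is invertible because $m<1$. By (16),
$$Jw=w+m\big(\xi_j(w)-\xi_{j+1}(w)-\eta_{j+2}(w)\big)e_{j+1}\quad\text{for }w\in X_j\oplus X_{j+1}\oplus X_{j+2}.\tag{17}$$
Since $F(x)=x+\int_0^tv_{j+1}(\sigma)\,d\sigma$, we obtain
$$R:=Jx-F(x)=\int_0^t\big[(m-\alpha(\sigma))e_{j+1}+\beta(\sigma)e_{j+1}'\big]d\sigma\in X_{j+1}^+.$$
As $m-\alpha+\beta=\omega(t,\cdot)$ on $[0,t]$, we have $\|R\|=(1-m)a$. By (17), $J(R+mae_{j+1})=R$. The Newton point is therefore
$$y=J^{-1}R=R+mae_{j+1}\in X_{j+1}^+,\qquad \|y\|=a,\qquad \|x-y\|=t+a.$$

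*Step 4: the second substep.* We have $F(y)=y+w$, where $w=\int_0^av_{j+2}(\sigma)\,d\sigma\in X_{j+2}$. Since $a\le t$,
$$\|w\|=\eta_{j+2}(w)=\int_0^a(\alpha+\beta)\,d\sigma=L_0a^2/2.$$
By (17),
$$d:=J^{-1}F(y)=y+w+\frac{m}{1-m}\big(a+L_0a^2/2\big)e_{j+1}.$$
No cancellation occurs between these three terms, so $\|d\|=a+c$ by (12).

Choose rank-one operators $S,S'$ of norm one with $S(x-y)=(t+a)e_{j+1}$ and $S'd=(a+c)e_{j+1}$. The weights $I-pS$ and $-qS'$ satisfy (H₅). By (9), the next iterate is
$$y+[p(t+a)+q(a+c)]e_{j+1}\in X_{j+1}^+,$$
and its norm is $t$ by (14). Starting from $x_0=te_0$, induction gives $x_n\in X_n^+$ and $\|x_n\|=\rho$ for all $n$. The next iterate depends only on $j$, so the orbit is a five-cycle from $x_1$ on. Thus $\rho^*\le\rho$, and Theorem 1 gives equality. □

## 4. Convergence Analysis for Residual-Dependent Weights

For the weights (2), we replace (H₂) and (H₅) by a condition that does not involve the iterates.

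**(C)** $g(0)=0$ and $\|A\|\,\|A^{-1}\|\le\kappa$. The real functions $P,Q$ are continuous on an interval $[0,\bar b]$ with $\bar b>0$, and $P(0)=1$.

Define the nondecreasing function
$$\tau(t)=\frac{\int_0^1\omega(t,\theta t)\,d\theta+h_1(t)\int_0^1\omega(t,-\theta th_1(t))\,d\theta}{1-\int_0^1g_0(\theta t)\,d\theta},\qquad t\in T_0.$$
Its numerator equals $(1-g_0)(h_1+h_2)$. Whenever $\kappa^2\tau(t)^2\le\bar b$, put
$$h_3(t)=h_2(t)+\max_{0\le b\le\kappa^2\tau(t)^2}\Big\{|1-P(b)|\,(1+h_2(t))+|P(b)-Q(b)|\,(h_1(t)+h_2(t))\Big\}.$$
This function is also nondecreasing, and it tends to zero as $t\to0$. Hence
$$\rho_\kappa=\sup\{t\in T_0:\kappa^2\tau(t)^2\le\bar b,\ h_3(t)<1\}$$
is positive.

**Theorem 4.** *Suppose that (H₁), (H₃), (H₄) and (C) hold, and $x_0\in U(x^*,\min\{r,\rho_\kappa\})$. Then the method (1), (2) is well defined and converges to $x^*$, and $t_n=\|x_n-x^*\|$ satisfies $t_{n+1}\le h_3(t_n)t_n$. In the Lipschitz case, if $P,Q$ are differentiable at zero and $Q(0)=1$, the order is at least three.*

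**Proof.** Suppose that $0<t=t_n\le t_0$. Then $h_2(t)\le h_3(t_0)<1$, so $c<t$. If $a\ge t$, then (4) and $\omega(t,-\sigma)\ge\omega(t,\sigma)$ for $\sigma\ge0$ would give $c\ge a\ge t$. Thus $a<t$, and Lemma 1 applies at $x=x_n$. By (7), $F(x)\ne0$ and
$$\sqrt{b_n}\le\kappa\,\frac{\|A^{-1}F(y)\|}{\|A^{-1}F(x)\|}\le\kappa\tau(t)\le\sqrt{\bar b}.$$
So the weights are defined. Rewrite (9) as
$$x_{n+1}=z+(1-P(b_n))(x-z)+(P(b_n)-Q(b_n))(y-z).\tag{18}$$
Then (6) gives $t_{n+1}\le h_3(t_n)t_n\le h_3(t_0)t_n$, and convergence follows by induction. Under the additional assumptions, $h_1$ and $\tau$ are $O(t)$ and $h_2=O(t^2)$, so $h_3=O(t^2)$. □

To test both the radius and the order, we use the following operators on the Euclidean plane:
$$F(u)=\big(u_1,\ \kappa(u_2+\varphi(u_1))\big),\qquad \varphi(0)=\varphi'(0)=0,\quad\kappa\ge1.\tag{19}$$
Here $x^*=0$, the operator $A=F'(0)=\operatorname{diag}(1,\kappa)$ has condition number $\kappa$, and $F'(u)$ is always invertible. At $x=(u_1,u_2)$, direct calculation gives $y=(0,\ u_1\varphi'(u_1)-\varphi(u_1))$ and $z=0$. By (18), the next iterate is
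$$(1-P(b))x+(P(b)-Q(b))y,\qquad b=\|F(y)\|^2/\|F(x)\|^2.\tag{20}$$

**Theorem 5.** *Let $g_0(t)=L_0t^\gamma$ and $g(t)=Lt^\gamma$, with $0<L_0\le L$ and $0<\gamma\le1$. Let $P=Q=\Psi$ be continuous and strictly increasing on $[0,\bar b]$, with $\Psi(0)=1$ and $\Psi(\bar b)=2$. Put*
$$M=\int_0^1\min\{L(1-\theta)^\gamma,\ L_0(1+\theta^\gamma)\}\,d\theta,\qquad \delta_\kappa=\Big(\frac{\sqrt{\bar b}}{M\kappa}\Big)^{1/\gamma}.$$
*For every $\kappa\ge1$, there is an operator (19) satisfying (H₃) and (H₄) everywhere for which the method has a two-cycle at distance at most $\delta_\kappa(1+L_0^2\delta_\kappa^{2\gamma})^{1/2}$ from $x^*$. As $\kappa\to\infty$, both $\rho_\kappa$ and the best radius valid under the hypotheses of Theorem 4 are asymptotic to $\delta_\kappa$.*

**Proof.** Apply Lemma 2 with $t=\delta_\kappa$, and put $\varphi(u)=\int_0^uk(|\sigma|)\,d\sigma$. The only possibly nonzero entry of $A^{-1}F'(u)-I$ is $k(|u_1|)$, so (H₃) and (H₄) hold. Moreover,
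$$t\varphi'(t)-\varphi(t)=-\int_0^t\omega(t,\sigma)\,d\sigma=-Mt^{1+\gamma}.$$
For $x_0=(t,-\varphi(t))$, we get $F(x_0)=(t,0)$ and $F(y_0)=(0,-\kappa Mt^{1+\gamma})$. Thus $b_0=\bar b$, and (20) gives $x_1=-x_0$. Since $F$ is odd, $x_2=x_0$. The inequality $|\varphi(t)|\le L_0t^{1+\gamma}$ gives the bound on $\|x_0\|$. Hence every valid radius, including $\rho_\kappa$, is at most $(1+o(1))\delta_\kappa$.

Conversely, fix $\varepsilon\in(0,1)$. We have $\tau(t)=Mt^\gamma(1+o(1))$ and $h_2(t)\to0$ as $t\to0$. Therefore, as $\kappa\to\infty$,
$$\kappa^2\tau(\varepsilon\delta_\kappa)^2\to\varepsilon^{2\gamma}\bar b<\bar b,\qquad h_3(\varepsilon\delta_\kappa)\to\Psi(\varepsilon^{2\gamma}\bar b)-1<1.$$
So $\rho_\kappa\ge\varepsilon\delta_\kappa$ for all large $\kappa$. □

**Remark 3.** In the Lipschitz case, $M=K/2$. For LW, RW and CM, the values of $\bar b$ are $1/2$, $2/5$ and $1/4$. Their worst-case radii are therefore asymptotic to
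$$\frac{\sqrt2}{K\kappa},\qquad \frac{\sqrt{8/5}}{K\kappa},\qquad \frac1{K\kappa},$$
respectively. In particular, no positive radius depending only on $L_0$ and $L$ is valid for these methods.

Finally, the order in Theorem 4 cannot be raised for the methods of [2,3], all of which have $P(0)=1$ and $P'(0)=2$.

**Proposition 2.** *Let $P(0)=1$, $P'(0)=2$, and $F(u)=(u_1,\ u_2+u_1^2/2)$ on the Euclidean plane. For the method (1), (2), no estimate $\|x_1\|=O(\|x_0\|^\nu)$ with $\nu>3$ holds near $x^*=0$. If $P=Q$ and $x_0=(t,0)$ with $t\ne0$ sufficiently small, then*
$$\|x_{n+1}\|/\|x_n\|^3\to1/2.$$

**Proof.** This is (19) with $\kappa=1$ and $\varphi(u)=u^2/2$. At $x=(t,0)$, we have $y=(0,t^2/2)$ and $b=t^2/(4+t^2)$. By (20), the first coordinate of the next iterate is $(1-P(b))t=-t^3/2+o(t^3)$. If $P=Q$, the second coordinate is zero, so the same formula applies at every step. □

Examples 1–3 of [1] show a computational order of four. In each of them, the starting vector has equal components and the system preserves this property, so the iteration is effectively scalar.

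## 5. Numerical Results

Table 1 compares the radius of [1] with the root of (10). By Theorem 3, the radii in the last column are best possible over the class of Banach spaces. All values are rounded.

**Table 1.** Radii for $L_0=1$ and $q=1$.

| $L$ | $p$ | $s$ from [1] | $\rho=\rho^*$ |
|---|---|---|---|
| 1 | 0 | 0.414 | 0.414 |
| 1 | 0.5 | 0.209 | 0.258 |
| 3 | 0 | 0.221 | 0.287 |
| 3 | 0.5 | 0.112 | 0.156 |
| 19 | 0 | 0.049 | 0.232 |

Table 2 encloses the worst-case radius of LW. The upper bound is the norm $\delta_\kappa(1+\delta_\kappa^2/4)^{1/2}$ of the cycle in Theorem 5, where $\delta_\kappa=\sqrt2/\kappa$.

**Table 2.** The method LW for $L_0=L=1$.

| $\kappa$ | Guaranteed radius $\rho_\kappa$ | Norm of a two-cycle |
|---|---|---|
| 4 | 0.227 | 0.359 |
| 10 | 0.116 | 0.142 |
| 100 | 0.0138 | 0.0141 |

## 6. Conclusions

The local theorem of [1] holds with the radius $\rho\ge s$, and the new one-step error bounds are attained for every regular pair of moduli. In the Lipschitz case, $\rho$ is the exact convergence radius over the class of Banach spaces, for all admissible $L_0,L,p,q$. For residual-dependent weights, convergence follows without a hypothesis on the iterates. In the Lipschitz case, the three methods (3) have a worst-case radius asymptotically proportional to $1/\kappa$, and their guaranteed order is exactly three.

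Two questions remain open. For regular moduli outside the Lipschitz case with $q>0$, we have located the exact radius only between $\rho(p,q)$ and $\rho(p,q/2)$. Also, Theorem 3 uses the $\ell^1$ norm and operator weights. It does not exclude a larger radius, within the same bounds, for Hilbert spaces or for scalar weights.
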